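# Local–Global ADMM Reaches Fritz John Points along Feasible Paths without a Constraint Qualification

Claude

*Autonomous unpublished manuscript*

## Abstract

Many contact solvers run classical ADMM: energy terms take proximal steps, constraints project their own copies of the variables, and one linear solve restores consensus. We prove finite-time guarantees for this iteration under nonconvex inequality constraints, with no constraint qualification. We assume that the objective and the negated constraint functions are Lipschitz and weakly convex, that the objective is bounded below on the feasible set, and that the start is strictly feasible. When the constraints are tightened by $\epsilon^2/2$, a moving average of the iterates traces a strictly feasible path. An explicit test stops this path within distance $\epsilon$ of an $\epsilon$-Fritz John point whose forces lie in a band of width $\epsilon^2$. This takes $O(\epsilon^{-4})$ sweeps with a constant penalty of order $\epsilon^{-2}$, and $O(\epsilon^{-3})$ sweeps when a scalar feedback rule sets the penalty. Both exponents are sharp for this class and task. With any penalties $\rho_k\ge1$ fixed in advance, the iteration can need $\Omega(\epsilon^{-4})$ sweeps, and every linear-span local–global method can need $\Omega(\epsilon^{-3})$ oracle calls.

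## 1 Introduction

Simulating contact means minimizing a sum of local energies under many local nonconvex constraints. Local–global solvers use ADMM for this task because all energies and constraints can then be processed in parallel [14, 15].

Pan [17] recently asked whether such splitting admits finite-time guarantees, and answered with a new algorithm. His IP-ADMM replaces each constraint by a wall, smooths the objective, and adds proximal terms. Without a constraint qualification (CQ), it finds a banded Fritz John (b-FJ) point in $O(\epsilon^{-4})$ sweeps. A checkpoint variant needs $O(\epsilon^{-3})$ sweeps, but it assumes a uniform CQ whose constants enter its parameters.

Three questions remain. Does the classical iteration itself have a CQ-free guarantee? Does the exponent 3 require a CQ? Can splitting ensure that bodies never pass through one another? IP-ADMM keeps only the split copies feasible, and the baseline experiments in [17] show that a solver can end at a feasible configuration with crossed bodies.

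We answer these questions for Lipschitz, weakly convex data with a strictly feasible start and a finite objective gap.

- **CQ-free guarantees with feasible paths.** With constraints tightened by $\epsilon^2/2$, classical ADMM finds a point near an $\epsilon$-FJ point in $O(\epsilon^{-4})$ sweeps at a constant penalty of order $\epsilon^{-2}$ (Theorem 4.1). Changing only the penalty rule gives $O(\epsilon^{-3})$ (Theorem 4.2). In both cases the output comes with a strictly feasible path from the start, and the force band is $\epsilon^2$ where [17] has $\epsilon$. The results also hold for closed-form linearized local steps.
- **Matching lower bounds.** For this task, preset penalty schedules cannot improve the exponent 4, and linear-span local–global methods cannot improve the exponent 3 (Theorem 4.4).

The main idea is to compare the iterate with its own moving average. Consensus errors telescope, so the average violates the constraints by $O(\epsilon^2)$ even when the iterates violate them by $O(\epsilon)$. Away from FJ points, a small shift makes the average an interior point, and ADMM contracts toward it. Loss of contraction is observable and certifies a nearby FJ point.

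## 2 Related Work

**Nonconvex splitting.** The standard analyses of ADMM and Douglas–Rachford splitting require a smooth block [10, 20]. Results without a smooth proximal block include [22], where the nonsmooth terms are convex, and [1], where all terms are finite and locally Lipschitz. Lin, Yang, Chen and Ma [13] prove an $O(\epsilon^{-2})$ bound for fixed-penalty ADMM over one uniformly prox-regular set under a subtransversality condition, and show that convergence can fail without it. Regularized augmented Lagrangian methods have rates for Lipschitz composite problems [11] and under local regularity [24]. We know of no earlier CQ-free guarantee for classical ADMM with separately projected nonconvex constraints.

**Certificates and admissible trajectories.** Jia and Grimmer [7] treat our function class and find near-FJ points with $\epsilon^2$ complementarity in $O(\epsilon^{-4})$ subgradient calls. For smooth data, Hinder and Ye [6] obtain $O(\epsilon^{-3})$ by gradient descent on a log barrier, with complementarity $\epsilon$ per constraint and no band. Methods that solve a joint subproblem over all constraints need fewer, more expensive iterations [4, 6, 8]. IPC [12] obtains collision-free paths from barriers and continuous collision detection. Our method uses neither.

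**Borrowed tools.** The distance identity in Lemma B.1 comes from the method of partial inverses [19]. Interior points are known to accelerate Douglas–Rachford on convex feasibility problems [2]. Our feedback rule combines a descending objective target [4] with an optimistic integrator [18, 21]. Moving averages serve as proximal centers in [23], whereas ours never enters the iteration. Two-sided local models follow [5]. The second lower bound adapts the chain of [3] and the inserted subchains of [9]. See [16] for a related $\epsilon^{-3}$ lower bound in minimax optimization.

## 3 Problem Setting

As in [17], consider

$$\min_x\ \sum_{i\in\mathcal I_o}\varphi_i(A_ix)\quad\text{s.t.}\quad f_i(A_ix)\ge0\ \ (i\in\mathcal I_c),\qquad Cx=d.$$

Let $A$ stack the $A_i$. We work in the stacked space and write $\varphi(y)=\sum_{i\in\mathcal I_o}\varphi_i(y_i)$ and $f_i(y)=f_i(y_i)$. Put

$$V=\{Ax:Cx=d\},\qquad \Omega=\{z\in V:f_i(z)\ge0\text{ for all }i\}.$$

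Let $\Pi_V$ be the projection onto $V$, and $P$ the orthogonal projector onto $V_0=A\ker C$. A function is *1-weakly convex* if adding $\frac12\|\cdot\|^2$ makes it convex.

**Assumption 3.1 (Regularity).** The functions $\varphi$ and $-f_i$ are 1-Lipschitz and 1-weakly convex.

**Assumption 3.2 (Start).** The point $z^1=Ax^1\in V$ has $m:=\min_if_i(z^1)>0$ and $\Delta:=\varphi(z^1)-\inf_\Omega\varphi<\infty$.

The unit constants are a normalization, obtained by dividing $\varphi$ and each $f_i$ by a constant. After this normalization, the standing assumptions of [17] imply ours.

**Definition 3.3 (Certificates).** A point $\hat z\in\Omega$ is an *$\epsilon$-FJ point* if there are $\alpha,\iota_i\ge0$ with $\alpha+\sum_i\iota_i=1$, $v\in\partial\varphi(\hat z)$ and $v_i\in\partial(-f_i)(\hat z)$ such that

$$\Big\|P\Big(\alpha v+\sum_i\iota_iv_i\Big)\Big\|\le\epsilon,\qquad \iota_i=0\ \text{ whenever } f_i(\hat z)>\epsilon^2 .$$

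It is *reachable* if a continuous path in $\Omega$ joins it to $z^1$. A point $z\in V$ is *certified* if a strictly feasible segment of length at most $\epsilon$ joins it to an $\epsilon$-FJ point.

A certified point is a b-FJ point in the sense of [17], with accuracy $2\max\{1,\|A\|_2\}\epsilon$. To see this, use $\hat z$ as the split point and move weight $\epsilon$ onto the objective so that $\alpha>0$. For any $q$, the vector $A^T(I-P)q$ lies in the range of $C^T$ and is absorbed by the equality multiplier.

## 4 ADMM and Convergence Analysis

**Algorithm design.** Fix $\epsilon\in(0,1]$ with $\epsilon^2\le2m$, and set

$$b=\epsilon^2/2,\qquad g_i=b-f_i,\qquad r=10^{-5}\epsilon,\qquad \ell_k=\varphi(z^1)-kr^3 .$$

Sweep $k$ may use blockwise models $\varphi^k=\sum_i\varphi_i^k$ and $g_i^k$. They must be 1-Lipschitz and 1-weakly convex, and for all $y$ they must satisfy

$$|\varphi^k(y)-\varphi(y)|\le\tfrac12\|y-z^k\|^2,\qquad |g_i^k(y)-g_i(y)|\le\tfrac12\|y-z^k\|^2.\tag{1}$$

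The *exact models* are the functions themselves. For the normalized data of [17], one may instead linearize the constraints and the smooth objective parts at $z^k$. A local step is then a half-space projection or one convex proximal call.

**Algorithm 1 (ADMM with constant or feedback penalty).** Choose $\rho\ge10^3r^{-2}$. Set $\bar z^1=z^1$, $u^1=0$, $Q_1=e_1=0$ and $j=1$. For $k=1,2,\dots$:

1. Set $\pi_k=[Q_k+e_k]_+$, $\gamma_k=1/\rho+\pi_k$ and $s^k=z^k-u^k$. The penalty is $\rho_k=1/\gamma_k$.
2. For $i\in\mathcal I_o$, let $y_i^k=\operatorname{prox}_{\gamma_k\varphi_i^k}(s_i^k)$. For $i\in\mathcal I_c$, let $y_i^k$ be a nearest point to $s_i^k$ in $\{g_i^k\le0\}$. If one of these sets is empty, return $\bar z^k$.
3. Set $z^{k+1}=\Pi_V(y^k+u^k)$ and $u^{k+1}=u^k+y^k-z^{k+1}$.
4. Set $\bar z^{k+1}=(1-r)\bar z^k+rz^{k+1}$.
5. In feedback mode, set $e_{k+1}=(\varphi(y^k)-\ell_k)/8$ and $Q_{k+1}=[Q_k+e_{k+1}]_+$. In constant mode, set both to zero.
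6. If $D_{k+1}:=\max\{\|z^{k+1}-\bar z^{k+1}\|,\|u^{k+1}\|,Q_{k+1}\}>r$, return $\bar z^k$.
7. In constant mode only: if $\varphi(\bar z^{k+1})\le\varphi(\bar z^j)-r^2$, set $j=k+1$. Otherwise, if $k+1-j\ge\rho$, return $\bar z^j$.

Step 3 is one linear solve with a fixed matrix. The scaled multiplier $u^k$ is carried over unchanged when the penalty changes. In constant mode with exact models, steps 1–3 are textbook ADMM for the constraints $f_i\ge b$, and the other steps only observe it.

### 4.1 Convergence with a Constant Penalty

**Theorem 4.1 (CQ-free rate of classical ADMM).** Let Assumptions 3.1–3.2 hold, with $\epsilon\le1$ and $\epsilon^2\le2m$. In constant mode, Algorithm 1 stops within $(1+\Delta/r^2)\lceil\rho\rceil$ sweeps. Its output is certified, and the polygon $\bar z^1,\bar z^2,\dots$ up to the output is strictly feasible. For $\rho=10^3r^{-2}$ the bound is $O(\Delta\epsilon^{-4}+\epsilon^{-2})$.

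### 4.2 Convergence with a Feedback Penalty

**Theorem 4.2 (CQ-free rate with feedback).** Under the same assumptions, the feedback mode stops within

$$\Delta/r^3+24/r=O(\Delta\epsilon^{-3}+\epsilon^{-1})$$

sweeps. Its output is certified, and the polygon $\bar z^1,\bar z^2,\dots$ up to the output is strictly feasible.

In both modes the output therefore lies within $\epsilon$ of a reachable $\epsilon$-FJ point. The hidden constants are absolute.

**Corollary 4.3 (KKT without knowing the CQ constant).** Suppose in addition that the $f_i$ are differentiable and that the following holds for some $\nu\in(0,1]$. At every $z\in\Omega$ there is $a\in V_0$ with $\|a\|\le1$ and $\langle\nabla f_i(z),a\rangle\ge\nu$ whenever $f_i(z)\le\nu$. If $\epsilon\le\nu/2$, then the FJ point $\hat z$ near the output has $v\in\partial\varphi(\hat z)$ and $\lambda\ge0$ with

$$\Big\|P\Big(v-\sum_i\lambda_i\nabla f_i(\hat z)\Big)\Big\|\le4\epsilon/\nu,\qquad\sum_i\lambda_if_i(\hat z)\le4\epsilon^2/\nu .$$

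The Uniform Band-MFCQ of [17] implies this hypothesis. Algorithm 1 does not use $\nu$.

**Proof sketch.** Until step 6 fires, the average is strictly feasible, and in feedback mode its objective is at most $\ell_k+24r^2$ (Lemma C.1). This bounds the running time. If the average is not certified, an interior point with lower objective lies nearby (Lemma B.3). Mixing that point into the average gives a moving comparison point toward which the whole state contracts, so step 6 cannot fire (Lemma C.2). In constant mode, the same interior point forces descent within $\lceil\rho\rceil$ sweeps.

**Family-level block scaling.** Under the scaling convention of [17], with $N$ objective blocks and $M$ constraints, normalization divides $\varphi$ by $\Theta(\sqrt N)$ and leaves $\Delta=O(\sqrt N)$. Undoing it multiplies the FJ residual by $O(\sqrt N)$. For budgets $K$ above a constant multiple of $\sqrt N$, Theorem 4.2 thus gives b-FJ accuracy $O(\|A\|_2N^{2/3}K^{-1/3})$. The untuned CQ-free bound in [17] is $O(\|A\|_2N\sqrt M\,K^{-1/4})$.

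### 4.3 Lower Bounds

A *linear-span local–global method* has the following oracles:

- minimal-norm subgradients of $\varphi_i$ and $-f_i$;
- $\operatorname{prox}_{\gamma\varphi_i}$ with $\gamma\le1$;
- projections onto nonempty superlevel sets of $f_i$;
- the projection $\Pi_V$.

Its queries and output lie in the span of $z^1$ and earlier answers, with block answers padded by zeros. The coefficients are arbitrary. Algorithm 1 with exact models is such a method.

**Theorem 4.4 (Both exponents are sharp).** There is an absolute constant $c_0>0$ such that the following holds for all sufficiently small $\epsilon$. Both instances satisfy Assumptions 3.1–3.2 with $\Delta\le1$ and $m\ge\epsilon^2$.

(a) Fix in advance any penalties $\rho_k\ge1$ and any tightening $b\in[0,\epsilon^2]$. Run steps 2–3 with exact models, $\gamma_k=1/\rho_k$ and $u^1=0$. There is a $C^{1,1}$ instance in three variables on which no convex combination of the iterates $z^k$, $k\le c_0\epsilon^{-4}$, is within $\epsilon$ of a reachable $\epsilon$-FJ point.

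(b) There is an instance on which every linear-span local–global method needs at least $c_0\epsilon^{-3}$ constraint-oracle calls to output a point within $\epsilon$ of an $\epsilon$-FJ point.

**Proof sketch.** A preset schedule is either too slow on a gentle slope or, at some time, fast enough to cross a thin wall. The instance in (a) places a wall there. In (b), each of order $\epsilon^{-2}$ descent stages must pass information through order $\epsilon^{-1}$ links.

## 5 Limitations and Conclusion

For Lipschitz, weakly convex inequality-constrained problems, local–global ADMM needs no walls, smoothing or constraint qualification. Its moving average supplies a feasible path, and feedback on the penalty improves the worst-case exponent from 4 to 3.

The constants are large and unoptimized, and we report no experiments. The parameters depend on $\epsilon$ and on the normalization. The algorithm returns a point near an FJ point, but not its multipliers. Nonlinear equalities are not covered. Theorem 4.4(a) uses reachability. Theorem 4.4(b) uses a nonsmooth constraint and the $\epsilon^2$ band, so it does not exclude faster methods for smooth data or weaker certificates.

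## Appendix A. Comparison with Prior Methods

The first two rows count (sub)gradient calls. The others count sweeps.

| Method | Constraints | CQ | Complementarity | Feasibility | Cost |
|---|---|---|---|---|---|
| Switching subgradient [7] | weakly convex | none | $\epsilon^2$ | outer iterates | $O(\epsilon^{-4})$ |
| Barrier gradient descent [6] | smooth | none | $\epsilon$, no band | path | $O(\epsilon^{-3})$ |
| IP-ADMM [17] | smooth | none | band $\epsilon$ | split copies | $O(\epsilon^{-4})$ |
| IP-ADMM-Ckpt [17] | smooth | Band-MFCQ | $\epsilon$ (KKT) | split copies | $O(\epsilon^{-3})$ |
| ADMM, constant penalty | weakly convex | none | band $\epsilon^2$ | path | $\Theta(\epsilon^{-4})$ |
| ADMM, feedback penalty | weakly convex | none | band $\epsilon^2$ | path | $\Theta(\epsilon^{-3})$ |

## Appendix B. Algebraic Lemmas

Put $g=\max_ig_i$, which is 1-Lipschitz and 1-weakly convex. Every 1-weakly convex $\psi$ satisfies, for $t\in[0,1]$ and $v\in\partial\psi(a)$,

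$$\psi((1-t)a+ta')\le(1-t)\psi(a)+t\psi(a')+\tfrac t2\|a-a'\|^2,\tag{2}$$

$$\langle v,a-a'\rangle\ge\psi(a)-\psi(a')-\tfrac12\|a-a'\|^2.\tag{3}$$

Write $q^k=s^k-y^k$ for the scaled force, with objective part $q_o^k$ and constraint part $q_c^k$. Write $p^k=y^k-z^k$, and set $y^0=z^1$, $p^0=0$ and $D_1=0$.

**Lemma B.1 (Sweep identities).** We have $u^k\perp V_0$ and

$$z^{k+1}-z^k=-Pq^k,\qquad u^{k+1}=-(I-P)q^k,\qquad\|y^k-y^{k-1}\|\le\|p^k\|+\|p^{k-1}\|.\tag{4}$$

For every $w\in V$,

$$\|z^{k+1}-w\|^2+\|u^{k+1}\|^2=\|z^k-w\|^2+\|u^k\|^2-\|p^k\|^2-2\langle q^k,y^k-w\rangle.\tag{5}$$

*Proof.* Each $u^{k+1}$ is a projection residual, so it is orthogonal to $V_0$. Hence $z^{k+1}=z^k+Pp^k$ and $u^{k+1}=u^k+(I-P)p^k$. Since $q^k=-u^k-p^k$, the first two identities follow. The inequality follows from $y^k-y^{k-1}=p^k-(I-P)p^{k-1}$.

Next, $y^k-w=(z^{k+1}-w)+(u^{k+1}-u^k)$, so

$$-\langle q^k,y^k-w\rangle=\langle z^{k+1}-z^k,z^{k+1}-w\rangle+\langle u^{k+1}-u^k,u^{k+1}\rangle .$$

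Polarizing both terms gives (5). ∎

**Lemma B.2 (Feedback inequalities).** Let $\chi_k=|e_{k+1}-e_k|$ and $\omega_k=\|p^k\|^2+\|p^{k-1}\|^2$. In both modes,

$$\pi_k\le2Q_k,\qquad Q_{k+1}\le\pi_k+\chi_k,$$

$$Q_{k+1}^2\le Q_k^2+2\pi_ke_{k+1}+\chi_k^2,\qquad 8\chi_k^2\le\tfrac38(\omega_k+r^6).$$

*Proof.* The constant mode is trivial. The first bound follows from $e_k\le Q_k$, and the second holds because $[\cdot]_+$ is 1-Lipschitz.

The function $[t]_+^2$ is convex with 2-Lipschitz derivative. Expanding it at $Q_k+e_k$ gives

$$Q_{k+1}^2\le\pi_k^2+2\pi_k(e_{k+1}-e_k)+\chi_k^2,\qquad Q_k^2\ge\pi_k^2-2\pi_ke_k .$$

These imply the third bound. Finally, (4) gives $8\chi_k\le\|p^k\|+\|p^{k-1}\|+r^3$, and squaring gives the fourth. ∎

**Lemma B.3 (Certificate or interior point).** Let $z\in V$ satisfy $g(z)\le27r^2$. If $z$ is not certified, then some $c\in V$ satisfies

$$\|c-z\|\le r,\qquad\max\{g(c),\varphi(c)-\varphi(z)\}\le-5\cdot10^4r^2 .$$

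*Proof.* Let $h=\max\{g,\varphi-\varphi(z)\}$, so that $h(z)\le27r^2$. As in Ekeland's principle, let $c$ minimize $h+\epsilon\|\cdot-z\|$ over the points of $V$ within distance $r$ of $z$. Then $h(c)\le27r^2-\epsilon\|c-z\|$.

Suppose that $h(c)>-5\cdot10^4r^2=-\epsilon r/2$. Then $\|c-z\|<r$, so some $q\in\partial h(c)$ has $\|Pq\|\le\epsilon$. This $q$ is a convex combination of subgradients of the functions attaining the maximum at $c$. Any constraint among them has $f_i(c)=b-h(c)\le\epsilon^2$. By (2), $g\le28r^2<b$ on the segment $[z,c]$. Thus $c$ is an $\epsilon$-FJ point and $z$ is certified, a contradiction. ∎

**Lemma B.4 (Forces against an interior point).** Suppose that $\gamma_k\le3r$ and that $w\in V$ satisfies $g(w)\le-200r^2$ and $\|s^k-w\|\le3r$. Then the sets in step 2 are nonempty, $\|q_c^k\|\le3r$, and $\|y^k-w\|\le9r$. Moreover $q_o^k=\gamma_kv^k$ with $\|v^k\|\le1$, and

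$$\langle q_c^k,y^k-w\rangle\ge100r^2\|q_c^k\|,\qquad\langle v^k,y^k-w\rangle\ge\varphi(y^k)-\varphi(w)-100r^2 .$$

*Proof.* By orthogonality, $\|z^k-w\|\le3r$ and $\|u^k\|\le3r$. So (1) gives $g_i^k(w)\le-195r^2$. Each $w_i$ is therefore a candidate for its projection, and $\|q_c^k\|\le3r$. Proximal optimality gives $q_o^k=\gamma_kv^k$ with $v^k\in\partial\varphi^k(y^k)$. Hence $\|q^k\|\le6r$, and both $\|y^k-w\|$ and $\|y^k-z^k\|$ are at most $9r$.

Take a constraint with $q_i^k\ne0$ and put $a=w_i+100r^2q_i^k/\|q_i^k\|$. Then $g_i^k(a)\le-95r^2$ and $\|a-y_i^k\|\le10r$. By (2), the whole segment $[y_i^k,a]$ lies in $\{g_i^k\le0\}$. Since $y_i^k$ is a nearest point, $\langle q_i^k,a-y_i^k\rangle\le0$. Equivalently,

$$\langle q_i^k,y_i^k-w_i\rangle\ge100r^2\|q_i^k\|.$$

Summing over $i$ proves the first inequality. The second follows from (3) for $\varphi^k$ and from (1), whose errors total at most $\frac12(81+81+9)r^2$. ∎

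## Appendix C. Convergence Analysis of ADMM

### C.1 Feasibility of the Average

Define $\bar y^1=z^1$, $\bar y^{k+1}=(1-r)\bar y^k+ry^k$ and $\phi_k=\varphi(\bar y^k)$. If the algorithm starts sweep $K$, then $D_k\le r$ for all $k\le K$.

**Lemma C.1 (The average is feasible).** Suppose that sweep $K$ is started. For $k<K$,

$$\|\bar z^{k+1}-\bar z^k\|\le2r^2,\qquad\|p^k\|\le5r,\qquad\phi_{k+1}\le(1-r)\phi_k+r\varphi(y^k)+13r^3.\tag{6}$$

For $k\le K$, we have $|\phi_k-\varphi(\bar z^k)|\le2r^2$ and $g(\bar z^k)\le27r^2$. In feedback mode, also $\varphi(\bar z^k)\le\ell_k+24r^2$. The polygon $\bar z^1,\dots,\bar z^K$ is strictly feasible.

*Proof.* Put $a^k=\bar y^k-\bar z^k-ru^k$. Step 3 gives $a^{k+1}=(1-r)a^k-r^2u^k$, with $a^1=0$. By induction $\|a^k\|\le r^2$, so $\|\bar y^k-\bar z^k\|\le2r^2$ for $k\le K$.

For $k<K$,

$$\|z^{k+1}-\bar z^k\|\le r/(1-r)\le2r,\qquad\|y^k-z^{k+1}\|=\|u^{k+1}-u^k\|\le2r.$$

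These give the first two bounds in (6), and also $\|y^k-\bar y^k\|\le5r$. The third bound then follows from (2).

By (1), $g(y^k)\le\frac12\|p^k\|^2\le12.5r^2$. So (2) gives $g(\bar y^{k+1})\le(1-r)g(\bar y^k)+25r^3$. Since $g(z^1)\le0$, we get $g(\bar y^k)\le25r^2$ and $g(\bar z^k)\le27r^2$. Along the polygon, $g\le29r^2<b$, so every $f_i$ is positive.

In feedback mode, $\varphi(y^k)\le\ell_k+8(Q_{k+1}-Q_k)$. Substituting this into (6) proves by induction that

$$\phi_k\le\ell_k+8rQ_k+14r^2,$$

starting from $\phi_1=\ell_1+r^3$. Hence $\varphi(\bar z^k)\le\ell_k+24r^2$. ∎

### C.2 Contraction toward the Average

**Lemma C.2 (The stopping test is sound).** Suppose that sweep $K$ is started and $\bar z^K$ is not certified. Then the algorithm does not stop in step 2 or step 6 of that sweep.

*Proof.* **Comparison points.** Take $c$ from Lemma B.3 at $z=\bar z^K$. Let $k_0=\max\{1,K+1-\lceil7/r\rceil\}$, and define

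$$w^k=0.99\,\bar z^k+0.01\,c .$$

Let $k_0\le k\le K$. By (6), $\|\bar z^k-c\|\le15r$. Therefore $\|w^k-\bar z^k\|\le0.15r$ and $\|s^k-w^k\|\le3r$. Inequality (2) and Lemma C.1 give

$$g(w^k)\le(27-500+2)r^2\le-200r^2 .$$

In feedback mode, the same computation and $\ell_K\le\ell_k$ give $\varphi(w^k)\le\ell_k-200r^2$.

Since $\pi_k\le2r$, Lemma B.4 applies. In particular, step 2 succeeds at $k=K$. With $I_k=\|q_c^k\|+\pi_k$, the lemma yields

$$\langle q^k,y^k-w^k\rangle\ge100r^2I_k+8\pi_ke_{k+1}-9r/\rho.\tag{7}$$

**Dissipation.** Define

$$F_k=\|u^k\|^2+8Q_k^2+\tfrac12\|p^{k-1}\|^2,\qquad E_k=\|z^k-w^k\|^2+F_k .$$

Combine (5), (7) and Lemma B.2. The terms $\pi_ke_{k+1}$ cancel, leaving

$$\|z^{k+1}-w^k\|^2+F_{k+1}\le E_k-\tfrac18\omega_k-200r^2I_k+18r/\rho+r^6.\tag{8}$$

The negative terms control $F_{k+1}$. Indeed, (4) and Lemma B.2 give

$$\|u^{k+1}\|^2\le\|q^k\|^2\le6r(I_k+1/\rho),\qquad 8Q_{k+1}^2\le32r\pi_k+\tfrac34(\omega_k+r^6).$$

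Hence $F_{k+1}\le38rI_k+\frac54\omega_k+6r/\rho+r^6$. Add $r$ times this inequality to (8) and use $1/\rho\le10^{-3}r^2$:

$$\|z^{k+1}-w^k\|^2+(1+r)F_{k+1}\le E_k+0.02r^3.\tag{9}$$

**Motion of the comparison point.** With $r'=0.99r$, step 4 gives

$$z^{k+1}-w^{k+1}=(1-r')(z^{k+1}-w^k)+r'(\bar z^k-w^k).$$

By convexity of the squared norm,

$$(1+r')\|z^{k+1}-w^{k+1}\|^2\le\|z^{k+1}-w^k\|^2+0.023r^3.$$

Together with (9), this gives $(1+r')E_{k+1}\le E_k+0.05r'r^2$. Therefore

$$E_{K+1}\le(1+r')^{-(K+1-k_0)}E_{k_0}+0.05r^2 .$$

**Conclusion.** If $k_0=1$, then $E_{k_0}\le(0.15r)^2$. Otherwise $E_{k_0}\le23r^2$ by $D_{k_0}\le r$ and (6), and its coefficient is at most $e^{-6}$. In both cases $E_{K+1}\le r^2/4$.

So $\|u^{K+1}\|$, $Q_{K+1}$ and $\|z^{K+1}-w^{K+1}\|$ are at most $r/2$. Finally, $\|z^{K+1}-w^K\|\le\|y^K-w^K\|\le9r$, which gives $\|\bar z^{K+1}-c\|\le r+10r^2\le2r$. Hence $\|z^{K+1}-\bar z^{K+1}\|\le0.52r$, and $D_{K+1}\le r$. ∎

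### C.3 Stationarity and Rates

**Proof of Theorem 4.2.** If sweep $K$ is started, Lemma C.1 gives $\bar z^K\in\Omega$ and

$$\varphi(z^1)-\Delta\le\varphi(\bar z^K)\le\varphi(z^1)-Kr^3+24r^2.$$

This bounds $K$. The output is certified by Lemma C.2, and the polygon is strictly feasible by Lemma C.1. ∎

**Proof of Theorem 4.1.** Each $\bar z^j$ is feasible, so $j$ is updated at most $\Delta/r^2$ times. At most $\lceil\rho\rceil$ sweeps pass before each update or the stop. This bounds the number of sweeps. Lemma C.1 covers the polygon, and Lemma C.2 covers stops in steps 2 and 6.

Suppose that step 7 returns an uncertified $\bar z^j$, and let $K=j+\lceil\rho\rceil$. Then $D_k\le r$ for all $k\le K$, which is all that the proof of Lemma C.1 uses. Write $\varphi_*=\varphi(\bar z^j)$. Since $j$ was not updated, $\phi_k\ge\varphi_*-3r^2$ for $j\le k\le K$. Also $\phi_j\le\varphi_*+2r^2$. Summing (6) gives

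$$\sum_{l=j}^{k-1}\varphi(y^l)\ge(k-j)(\varphi_*-16r^2)-5r\qquad(j\le k\le K).\tag{10}$$

Take $c$ from Lemma B.3 at $\bar z^j$, and put $H_k=\|z^k-c\|^2+\|u^k\|^2=\|s^k-c\|^2$. Then $H_j\le5r^2$. Whenever $H_l\le9r^2$, Lemma B.4 and (5) give

$$H_{l+1}\le H_l-\tfrac2\rho\big(\varphi(y^l)-\varphi(c)-100r^2\big).$$

Using (10) and $\varphi(c)\le\varphi_*-5\cdot10^4r^2$, induction on $k$ yields

$$H_k\le6r^2-9\cdot10^4r^2(k-j)/\rho\qquad(j\le k\le K).$$

The right side is negative at $k=K$, a contradiction. ∎

**Proof of Corollary 4.3.** We use the standard conversion, as in [17]. Pairing the FJ residual with $a$ gives $\nu(1-\alpha)\le\alpha+\epsilon$. Hence $\alpha\ge\nu/4$, and $\lambda=\iota/\alpha$ satisfies both bounds. ∎

## Appendix D. Proofs of the Lower Bounds

### D.1 Preset Penalties

**Instance.** Put $\sigma=12\epsilon$ and $X=1/(4\sigma)$. For $x\in\mathbb R^3$, the objective block receives $x$ and the single constraint block receives $(x,0)\in\mathbb R^4$. Let $\varphi(x)=W(x_1)+U(x_3)$, where

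$$W'(t)=-\tfrac1{20}\min\{[t]_+,1,[10-t]_+\},\qquad U'(t)=-\sigma\min\{1,[X+1-t]_+\}.$$

For a wall position $t_*\in[3,7]$, let

$$f(y)=b+\tfrac12\big(y_4-B(y_1+y_2)\big),\qquad B(t)=\begin{cases}\sigma^2\cos\frac{t-t_*}\sigma,&|t-t_*|\le\pi\sigma,\\-\sigma^2,&\text{otherwise.}\end{cases}$$

Start at $(\xi,0,0)$ with $\xi\in[0,2]$. The data are $C^{1,1}$ and satisfy the required bounds. The plane $x_1+x_2=t_*$ is infeasible, so every reachable point has $x_1+x_2<7$.

Every $\epsilon$-FJ point has $x_3>X$. Indeed, if $\iota>0$ then $|B|\le2\epsilon^2$, so $|B'|\ge\sigma/2$. If $x_3\le X$, the second and third coordinates would make the residual at least $\max\{\iota\sigma/4,\alpha\sigma\}/\sqrt2>\epsilon$.

**Dynamics.** The constraint block projects onto the epigraph $\{y_4\ge B(y_1+y_2)\}$. Its force has the form $q_c^k=(n^k,-\lambda_k)$, where $\lambda_k\ge0$ and $n^k=\lambda_kB'\cdot(1,1,0)$, with $B'$ evaluated at the projected point. By (4),

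$$x^{k+1}=x^k-\tfrac12(q_o^k+n^k),\qquad s_o^{k+1}=x^k-n^k,\qquad s_c^{k+1}=(x^k-q_o^k,-\lambda_k).\tag{11}$$

Let $S_k=\sum_{l<k}\gamma_l$. The third coordinate is unaffected by the wall, and (11) gives $0\le x_3^k\le\min\{\sigma S_k/2,\,X+2\}$.

Let $K=\lfloor10^{-5}\sigma^{-4}\rfloor$. If $S_K\le\sigma^{-2}/4$, then $x_3^k\le X/2$ for all $k\le K$, and the claim follows. Assume from now on that $S_K>\sigma^{-2}/4$.

**Choice of the start and the wall.** The range $[0,\sigma^{-2}/4]$ contains at least $\sigma^{-2}/2400$ disjoint half-open intervals of length 300. One of them contains at most $2400\sigma^2K$ of the values $S_k$, with indices $k_1,\dots,k_2$. Since $\gamma_k\le1$, we have $S_{k_2}-S_{k_1}\ge298$.

Consider the *free run*, obtained by setting $n^k=0$ in (11). Its first coordinate is nondecreasing, moves by at most $1/40$ per sweep, and depends continuously on $\xi$. It stays at zero if $\xi=0$. So we can choose $\xi\in[0,2]$ with $x_1^{k_1}=2$.

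While $x_1^k\in[2,8]$, this coordinate advances by exactly $\gamma_k/40$. There is therefore a first index $k_3\le k_2$ with $x_1^{k_3}>8$.

Let $t_k$ be the sum of the first two coordinates of $s_c^k$. In the free run, $t_k\in[x_1^k,x_1^k+1/40]$, so $t_k\in[3,7]$ only if $k_1<k<k_3$. The interval $[3,7]$ contains at least $1/(3\sigma)$ disjoint open cells of length $10\sigma$. One cell contains at most $7200\sigma^3K\le1/(10\sigma)$ of these values. Let $t_*$ be its center.

**The true run crosses the wall.** Call sweep $k$ *close* if $|t_k-t_*|\le4\sigma$ in the true run. Moving only the fourth coordinate gives a candidate for the projection, so

$$\lambda_k\le\|q_c^k\|\le[\lambda_{k-1}+B(t_k)]_+,\qquad\lambda_0=0 .$$

As long as there have been at most $1/(10\sigma)$ close sweeps, $\|q_c^k\|\le\sigma/10$. At a sweep that is not close, the projected point then lies where $B'=0$, so $n^k=0$. At a close sweep, each coordinate of $n^k$ is at most $\sigma^2/10$ in absolute value. These absolute values sum to at most $\sigma/100$ per coordinate.

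We claim that for $k<k_3$ the two runs have equal objective forces, and that at each close sweep the free value of $t_k$ lies in the chosen cell. The runs coincide through sweep $k_1$. Suppose the claim holds before a later sweep $k<k_3$. By (11), the two values of $t_k$ differ by at most $\sigma/100$, which proves the second assertion. The first coordinates of the two objective inputs lie in $[1.5,8.5]$, where both proximal forces equal $-\gamma_k/20$. The other coordinates of these forces always agree. This proves the claim.

From sweep $k_3-1$ on, (11) shows inductively that no sweep is close and that $x_1^k+x_2^k$ is nondecreasing and at least $7.9$. All iterates with $k<k_3$ have $x_1^k+x_2^k\ge-0.1$ and $x_3^k\le X/2$.

A convex combination within $\epsilon$ of an $\epsilon$-FJ point has $x_3\ge X-\epsilon$. It therefore puts weight at most $6/X=24\sigma$ on the iterates with $k<k_3$. For small $\epsilon$ it then has $x_1+x_2\ge7.5$, so it is farther than $\epsilon$ from every reachable point. This proves Theorem 4.4(a). ∎

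### D.2 Linear-Span Local–Global Methods

**Instance.** Let $\Psi$ be smooth and nondecreasing, equal to 0 on $(-\infty,\frac12]$ and to 1 on $[1,\infty)$. Let $\Phi=2+\arctan$. Following [3], put

$$\Gamma(s,t)=\Psi(-s)\Phi(-t)-\Psi(s)\Phi(t).$$

Both partial derivatives are nonpositive, $\nabla\Gamma(0,0)=0$, and $\partial_t\Gamma\le-1/5$ when $|s|\ge1$ and $|t|\le2$. Let $C_0/2$ bound $|\Gamma|$, $\|\nabla\Gamma\|$ and $\|\nabla^2\Gamma\|$. Set

$$\sigma=16(C_0+1)\epsilon,\qquad n=\lfloor1/\sigma\rfloor,\qquad J=\lfloor\sigma^{-2}\rfloor .$$

The variable $x$ consists of $J$ consecutive stages with $3n$ coordinates each. Let $a_j$ and $c_j$ be the sums of the first $n$ and the last $n$ coordinates of stage $j$, divided by $\sigma\sqrt n$. Put $c_0=1$ in this construction, and let

$$\varphi(x)=\frac{\sigma^2}{C_0}\sum_{j=1}^J\Gamma(c_{j-1},a_j).$$

The functionals $\sigma a_j$ and $\sigma c_j$, $j\ge1$, are orthonormal, and each occurs in at most one term. So $\varphi$ is 1-Lipschitz, has Hessian norm at most $\frac12$, and has oscillation at most 1.

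Let $D$ take differences of adjacent coordinates within each stage. Split its rows into the odd links $D_1$ and the even links $D_2$. The objective block receives one copy of $x$. The constraint block receives two, and

$$f(y',y'')=2\epsilon^2-\tfrac12\|(D_1y',D_2y'')\|.$$

Start at $x=0$. Assumptions 3.1–3.2 hold with $m=2\epsilon^2$ and $\Delta\le1$.

**Every $\epsilon$-FJ point has $|c_J|\ge1$.** Feasibility gives $\|Dx\|\le4\epsilon^2$, and hence

$$|a_j-c_j|\le4\sqrt3\,n\epsilon^2/\sigma\le1.$$

Suppose that $|c_J|<1$, and take the first $j$ with $|c_j|<1$. Then $|c_{j-1}|\ge1$ and $|a_j|\le2$, so $\|\nabla\varphi\|\ge\sigma/(5C_0)$.

If $\iota>0$, the band condition forces $Dx\ne0$. In that case put $\eta=D^TDx/(2\|Dx\|)$, and otherwise put $\eta=0$. The FJ condition reads

$$\|\alpha\nabla\varphi+\iota\eta\|\le\sqrt3\,\epsilon .$$

The vector $\eta$ is orthogonal to all vectors that are constant on each stage. The projection of $\nabla\varphi$ onto those vectors has norm at least $\|\nabla\varphi\|/\sqrt3$, because the partial derivatives of $\Gamma$ share a sign. Hence $\alpha\|\nabla\varphi\|\le3\epsilon$ and $\iota\|\eta\|\le5\epsilon$.

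The least singular value of $D^T$ is $2\sin(\pi/(6n))$, so $\|\eta\|\ge\sigma/3$ when $\iota>0$. Therefore

$$1=\alpha+\iota\le15(C_0+1)\epsilon/\sigma<1,$$

a contradiction.

**Propagation.** Define the *frontier* as the largest coordinate index that is nonzero in some copy within some answer so far.

- The projection $\Pi_V$ averages the copies, so it does not advance the frontier.
- A constraint projection rescales differences within disjoint adjacent pairs, and a minimal-norm constraint subgradient is supported on pairs with nonzero difference. Either advances the frontier by at most one.
- The objective oracles act separately on the pairs $(c_{j-1},a_j)$. For $j\ge2$, a zero pair has zero gradient and is fixed by the proximal map, which is single-valued for $\gamma\le1$. So these oracles never advance the frontier into, within or out of the middle third of a stage.

Each of the $Jn$ middle coordinates thus requires its own constraint-oracle call. Before $Jn$ such calls, every output has $c_J=0$ in each copy. Every point within $\epsilon$ of it has $|c_J|\le\epsilon/\sigma<1$ and is not an $\epsilon$-FJ point. Since $Jn=\Omega(\epsilon^{-3})$, this proves Theorem 4.4(b). ∎
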